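\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Measurement Error-Robust Causal Inference\\ without a Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Adjusting for a noisy measurement of a confounder leaves some confounding in place. Miles, Valeri and Coull removed this bias without external data by assuming a linear outcome regression and a rank condition. That condition always fails for a binary exposure with no other covariates. We show that it can be deleted when the measurement error is classical, with an unknown distribution. Strict positivity does its work, provided each error-prone confounder has one light tail; being nonnegative is enough. Using exponentially tilted instruments, we obtain a root-$n$ consistent, asymptotically normal estimator of the exposure effect at every law in the model, even where the confounder coefficients are not identified. The result allows several error-prone confounders and holds for the identity, log and logit links. For a binary exposure and confounders that are bounded below, the effect remains identified when the confounders enter the regression through an arbitrary continuous function. We also find the exact worst-case rate in a bounded scalar model. Counterexamples show that none of our three assumptions can be dropped.
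\end{abstract}

\section{Introduction}
\label{sec:intro}

Observational studies often record an important confounder only once, and with error. Treating the record as exact can bias an estimate of the average treatment effect (ATE) either way. The usual corrections call for replicates, a validation sample or an instrumental variable (IV). This article concerns what can be done with none of these.

Our starting point is the work of \citet{mvc}, who studied the effect of lead exposure on birth length with protein intake as an error-prone confounder. They use functions of the exposure and the error-free covariates as \emph{constructed} IVs. Their Theorem 1 gives a consistent and asymptotically normal (CAN) estimator of the ATE in a linear outcome model, subject to a rank condition. The condition forces the mean of the measured confounder to be nonlinear in the other regressors. They name this condition as a limitation, and they leave nonlinear link functions as an open problem. We address both.

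The closest earlier methods also need an assumption that makes their instruments relevant. Constructed IVs go back to \citet{lewbel97}. \citet{lewbel12} obtains relevance from heteroscedasticity, and \citet{tsyawo} and \citet{gaowang} obtain it from a nonlinear first stage; see also \citet{dong}. \citet{tianzhi} use distributional shifts, and reach point identification under a local relevance condition. \citet{bdl} identify additive and polynomial regressions by means of a location model for the latent regressor. A second line of work characterizes identification when the regression disturbance is independent of the regressors \citep{reiersol,schennachhu,benmoshe}. That restriction excludes the usual models for binary, count and heteroscedastic outcomes. Within this line, the root-$n$ estimator of \citet{benmoshe} further requires that no linear combination of the regressors be normal.

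We restrict only the conditional mean of the outcome, and we assume no form of relevance. The main idea, which is new to our knowledge, is that \emph{positivity implies relevance for the exposure coefficient}. Reweighting the population by an exponential function of the measured confounders keeps the error classical, so each such tilt supplies new estimating equations. If all of these equations failed to determine the effect, then tilting could drive the odds of exposure to zero or infinity. Positivity rules this out.

Several of our tools are borrowed. Factoring an independent error out of a Fourier transform is standard \citep{schennachhu,benmoshe}. Exponential instruments and continua of moment conditions are due to \citet{bierens} and \citet{carrasco}. Our residuals for the log and logit links follow \citet{mullahy} and \citet{huangwang}; \citet{mst} treat these links in exposure models. Regularization has been used to select among unidentified nuisance parameters by \citet{santos} and \citet{bennett}.

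We make four contributions. First, we remove the rank condition from Theorem 1 of \citet{mvc} under classical error, and we provide valid standard errors. A simple combined estimator is CAN under either their hypotheses or ours. Second, we prove the same result for the log and logit links. Third, we show that identification survives when the regression on the confounders has unknown form, and we determine the minimax rate in a bounded scalar version of that model. Finally, we show that our assumptions are needed. Independence of the error is stronger than the mean restriction of \citet{mvc}, but no fixed number of constant conditional error moments can replace it.

Section \ref{sec:main} contains the main results. Section \ref{sec:np} treats regressions of unknown form, Section \ref{sec:sharp} gives the counterexamples, and Section \ref{sec:disc} discusses limitations. Proofs are collected in Section \ref{sec:proofs}.

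\section{Treatment effect estimation with error-prone confounders}
\label{sec:main}

Let $Y$ be the outcome and $Z$ a discrete or continuous exposure. Let $C=(C_1,C_2)$ be the confounders, which may also be of either type. The vector $C_1\in\R^p$ is seen only through a measurement $C_1^*$. The vector $C_2$ is seen exactly and may be empty. The data are $n$ independent copies of $O\equiv(C_1^*,C_2,Z,Y)$. We suppose that
\begin{equation}
\label{eq:model}
\ell\{E(Y\mid Z,C)\}=\theta_0+\theta_{C_1}^TC_1+\theta_{C_2}^TC_2+\theta_ZZ,
\end{equation}
where $\ell$ is the identity, the logarithm or, for $Y\in\{0,1\}$, the logit.

The target is $\theta_Z$. Let $Y(z)$ be the counterfactual outcome, and assume consistency and no unobserved confounding given $C$. Then
\begin{equation}
\label{eq:dose}
E\{Y(z)\}=E\{Y+\theta_Z(z-Z)\}\quad\text{or}\quad E\{Y(z)\}=E\{Ye^{\theta_Z(z-Z)}\}
\end{equation}
under the identity or log link, respectively. In these cases $\theta_Z$ and the observed law determine the ATE and the whole dose-response curve. Under the logit link, $\theta_Z$ is the conditional causal log odds ratio.

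\begin{assumption}[Classical error]
\label{a:error}
$C_1^*=\Gamma_1C_1+\Gamma_2C_2+\varepsilon$, where $\Gamma_1$ is nonsingular, $\varepsilon$ is independent of $(Z,C)$, and $E(Y\mid Z,C,\varepsilon)=E(Y\mid Z,C)$.
\end{assumption}

The two matrices and the law of $\varepsilon$ are unknown. The error may have a nonzero mean and dependent components, and its characteristic function may have zeros. Reported protein intake, for instance, may be biased and on the wrong scale.

\begin{assumption}[Positivity]
\label{a:pos}
There are disjoint compact intervals $I_0,I_1$, a constant $\delta>0$ and a set $J_0$ with $\Pr(C_2\in J_0)>0$ such that $\Pr(Z\in I_j\mid C)\geq\delta$ for $j=0,1$, almost surely on $\{C_2\in J_0\}$.
\end{assumption}

The intervals may be single points. Assumption \ref{a:pos} follows from the positivity condition already imposed by \citet[Assumption S3]{mvc}, taken at two levels of a discrete exposure or over an interval of levels of a continuous one.

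\begin{assumption}[One light tail]
\label{a:tail}
$E\{\exp(s^TC_1)\}<\infty$ for all $s$ in some nonempty open convex cone $\mathcal K\subset\R^p$.
\end{assumption}

The cone need not be known. The assumption holds if each component of $C_1$ has one tail that decays faster than every exponential. It is automatic for nonnegative quantities such as nutrient intakes.

\subsection{Linear model setting with a binary exposure}

We first explain the idea in the simplest case. Take the identity link, $Z\in\{0,1\}$, no $C_2$ and $\Gamma_1=I$, and suppose for now that all exponential moments exist. Every function of $Z$ is then linear, so the rank condition of \citet{mvc} fails. Define the observable functions
\[
r_z(s)\equiv\frac{E(Ye^{s^TC_1^*}\mid Z=z)}{E(e^{s^TC_1^*}\mid Z=z)},\qquad
\Lambda(s)\equiv\log\frac{E(e^{s^TC_1^*}\mid Z=1)}{E(e^{s^TC_1^*}\mid Z=0)}.
\]
The factor $E(e^{s^T\varepsilon})$ cancels from each ratio, so $C_1^*$ may be replaced by $C_1$ in both. Model \eqref{eq:model} therefore gives
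\begin{equation}
\label{eq:idea}
r_1(s)-r_0(s)=\theta_Z+\theta_{C_1}^T\nabla\Lambda(s)\qquad\text{for all }s.
\end{equation}
The intercept in \eqref{eq:idea} is ambiguous only if $d^T\nabla\Lambda\equiv1$ for some vector $d$. In that case $\Lambda$ is unbounded. Positivity, however, bounds the density ratio of $C_1$ between the two exposure groups above and below, so it bounds $\Lambda$. Hence $\theta_Z$ is identified.

The slope $\theta_{C_1}$ need not be identified by \eqref{eq:idea}. For example, $\Lambda\equiv0$ in a randomized study, the setting of \citet{cgg}. An estimator that is valid throughout the model must allow for this.

\subsection{Generalized linear model setting with tilted constructed IVs}

Return to the general model. Let $V\equiv(Z,C_2^T)^T$ and $D\equiv(V^T,C_1^{*T})^T\in\R^q$. For $b\in\R^q$, define
\[
\{A(b),B\}\equiv
\begin{cases}
\{Y-b^TD,\ 1\}&\text{for the identity link},\\
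\{Ye^{-b^TD},\ 1\}&\text{for the log link},\\
\{Ye^{-b^TD},\ 1-Y\}&\text{for the logit link}.
\end{cases}
\]
Our instruments are $\psi_{u,t}\equiv\exp(iu^TV+it^TC_1^*)$ for $(u,t)\in\R^q$. The tilt is imaginary, so the instruments are bounded. Put $a_{u,t}(b)\equiv E\{A(b)\psi_{u,t}\}$ and $c_{u,t}\equiv E(B\psi_{u,t})$, and define the moment function
\begin{equation}
\label{eq:m}
m(b)(u,t)\equiv c_{0,t}\,a_{u,t}(b)-c_{u,t}\,a_{0,t}(b).
\end{equation}
Under the identity link, the equations with $t=0$ are the constructed IV equations of \citet{mvc} with the intercept eliminated.

Let $\nu$ be the standard normal law on $\R^q$. We regard $m(b)$ as an element of the real Hilbert space of complex functions with inner product $\langle f,g\rangle\equiv\mathrm{Re}\int f\bar g\,d\nu$ and norm $\|\cdot\|$. Write $G(b)$ for the derivative of $m$ at $b$, and $G(b)^T$ for its adjoint. Let $e_1$ be the first coordinate vector of $\R^q$ and $|\cdot|$ the Euclidean norm. The first theorem shows that the instruments are always relevant for $\theta_Z$, both globally and to first order.

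\begin{theorem}
\label{thm:id}
Suppose (a) model \eqref{eq:model} and Assumptions \ref{a:error}--\ref{a:tail} hold, and (b) $E|O|^2<\infty$ under the identity link, or $E\{(1+Y^2)e^{r|D|}\}<\infty$ for all $r>0$ under the log or logit link. Then $\mathcal S\equiv\{b:m(b)=0\}$ is nonempty and closed, and every $b\in\mathcal S$ has first coordinate $\theta_Z$. Moreover, for every $b\in\mathcal S$,
\[
b+\ker G(b)\subset\mathcal S,\qquad\text{and hence}\qquad e_1\perp\ker G(b).
\]
\end{theorem}

The set $\mathcal S$ may contain many points, and we select one with a vanishing penalty. Let $\hat m$ be \eqref{eq:m} with sample means in place of expectations. Fix $b_0\in\R^q$, put $\lambda_n\equiv n^{-3/4}$, and let $\hat b$ be a measurable minimizer over $\R^q$ of
\begin{equation}
\label{eq:crit}
\|\hat m(b)\|^2+\lambda_n|b-b_0|^2 .
\end{equation}
Our estimator is $\hat\theta_Z\equiv e_1^T\hat b$. Let $\hat G$ be the derivative of $\hat m$ at $\hat b$. Under the identity link $\hat m$ is affine, and
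\[
\hat b=b_0-(\hat G^T\hat G+\lambda_nI)^{-1}\hat G^T\hat m(b_0).
\]

Let $b^\circ$ be the point of $\mathcal S$ nearest to $b_0$. Write $G\equiv G(b^\circ)$ and $h\equiv G(G^TG)^+e_1$, where $+$ denotes the Moore--Penrose inverse. Define the random function of $(u,t)$
\[
U(O)\equiv A(b^\circ)\,(c_{0,t}\psi_{u,t}-c_{u,t}\psi_{0,t})-B\,\{a_{0,t}(b^\circ)\psi_{u,t}-a_{u,t}(b^\circ)\psi_{0,t}\}.
\]
Let $\hat U$ be the same expression with sample means and $\hat b$ substituted, and let $\hat h\equiv\hat G(\hat G^T\hat G+\lambda_nI)^{-1}e_1$. We can now state our main result.

\begin{theorem}
\label{thm:can}
Suppose conditions (a) and (b) of Theorem \ref{thm:id} hold. For every $b_0$ under the identity link, and for Lebesgue-almost every $b_0$ under the log or logit link, the point $b^\circ$ is unique and
\[
\sqrt n(\hat\theta_Z-\theta_Z)=-\frac1{\sqrt n}\sum_{j=1}^n\langle h,U(O_j)\rangle+o_p(1)\rightsquigarrow\mathcal N(0,\sigma^2),
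\]
where $\sigma^2\equiv E\{\langle h,U(O)\rangle^2\}<\infty$. The estimator $\hat\sigma^2\equiv n^{-1}\sum_j\langle\hat h,\hat U(O_j)\rangle^2$ is consistent for $\sigma^2$. If $\mathrm{Var}(Y\mid D)>0$ almost surely, then $\sigma^2>0$.
\end{theorem}

The exceptional values of $b_0$ are avoided by drawing $b_0$ once from a normal distribution, independently of the data. When $\sigma^2>0$, Wald intervals have the correct limiting coverage, whatever the rank of $G$. Substituting $\hat\theta_Z$ and sample means into \eqref{eq:dose} gives CAN estimators of $E\{Y(z)\}$ and the ATE, by the delta method. Neither a first-stage regression nor the error distribution has to be estimated.

For a precise comparison, take the identity link. Fix a $(q+1)$-vector of functions $S(Z,C_2)$, and suppose $S$, $C_1$ and $O$ have finite fourth moments. Theorem 1 of \citet{mvc} states that the IV estimator based on $S$ is CAN for $\theta_Z$ if two conditions hold. The first is
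\begin{equation}
\label{eq:mvc}
E(C_1^*\mid Z,C_2)=\gamma_0+\Gamma_1E(C_1\mid Z,C_2)+\Gamma_2C_2
\end{equation}
with $\Gamma_1$ nonsingular. The second is the rank condition, that $G_1\equiv E\{S(Z,C_2)[1,C_1^{*T},C_2^T,Z]\}$ is nonsingular. Let $\check\theta_Z$ be their estimator when the smallest singular value of the sample version of $G_1$ exceeds $n^{-1/4}$, and let it be $\hat\theta_Z$ otherwise.

\begin{corollary}
\label{cor:union}
Under the linear model and these moment conditions, $\check\theta_Z$ is CAN for $\theta_Z$ if either (i) equation \eqref{eq:mvc} holds and $G_1$ is nonsingular, or (ii) Assumptions \ref{a:error}--\ref{a:tail} hold.
\end{corollary}

Thus one estimator is CAN on a class of laws strictly larger than theirs.

\section{Outcome regressions of unknown form}
\label{sec:np}

We now drop linearity in the confounders. Let $Z$ be binary, and suppose that
\begin{equation}
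\label{eq:np}
\ell\{E(Y\mid Z,C)\}=g(C_1,C_2)+\tau(C_2)Z .
\end{equation}
Here $g$ and $\tau$ are unknown, and $\ell$ is any known continuous increasing bijection from an open interval onto $\R$. The error law may now depend on $C_2$ in any way.

\begin{assumption}
\label{a:np}
$C_1^*=C_1+\varepsilon$, where $\varepsilon$ is independent of $(Z,C_1)$ given $C_2$, and $E(Y\mid Z,C,\varepsilon)=E(Y\mid Z,C)$.
\end{assumption}

\begin{theorem}
\label{thm:np}
Consider the laws for which (a) model \eqref{eq:np} and Assumption \ref{a:np} hold, with $E|Y|<\infty$, (b) $g$ is continuous in $C_1$, (c) each component of $C_1$ is bounded below, and (d) $0<\Pr(Z=1\mid C)<1$ almost surely. Any two such laws with the same distribution of $O$ have the same $\tau(C_2)$ almost surely.
\end{theorem}

The lower bounds need not be known, and $\varepsilon$ need not have any moments. Under the identity or log link, the ATE is then identified by \eqref{eq:dose} with $\tau(C_2)$ in place of $\theta_Z$. The proof tilts both exposure groups until they concentrate at the same value of the latent confounder. It is a form of identification at infinity, in the sense of \citet{chamberlain}.

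This argument suggests a slow rate in the worst case, and the next theorem quantifies it. Let $\mathcal M$ be the class of laws that satisfy \eqref{eq:np} and Assumption \ref{a:np} with the identity link, scalar $C_1$ and no $C_2$, and for which $g$ is twice continuously differentiable and
\[
|Y|,|C_1|,|\varepsilon|\leq1,\qquad \tfrac15\leq\Pr(Z=1\mid C_1)\leq\tfrac45,\qquad |g'|,|g''|\leq1\ \text{ on }[-1,1].
\]
Let $\hat r_z$ be the sample version of $r_z$, set to zero if group $z$ is empty. Define
\[
\hat\tau\equiv\frac1T\int_0^T\{\hat r_1(s)-\hat r_0(s)\}\,ds,\qquad T\equiv\frac{\log n}{16}.
\]

\begin{theorem}
\label{thm:rate}
There are constants $0<k_1<k_2<\infty$ such that, for all large $n$,
\[
\frac{k_1}{\log n}\leq\inf_{\tilde\tau}\sup_{\mathcal M}E|\tilde\tau-\tau|\leq\sup_{\mathcal M}E|\hat\tau-\tau|\leq\frac{k_2}{\log n},
\]
where the infimum is over all estimators. The lower bound also holds on the subclass of $\mathcal M$ in which $g$ is linear.
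\end{theorem}

Positivity therefore gives uniform consistency over $\mathcal M$ with no lower bound on instrument strength. The lower bound also marks a limit of Theorem \ref{thm:can}. The root-$n$ rate holds at every fixed law, but no estimator attains it uniformly.

\section{Necessity of the assumptions}
\label{sec:sharp}

Each of Assumptions \ref{a:error}--\ref{a:tail} has a natural weakening. The next theorem shows that any one of these weakenings destroys identification.

\begin{theorem}
\label{thm:sharp}
Take the identity link, scalar $C_1$ and no $C_2$. Make any one of the following changes to the conditions of Theorem \ref{thm:id}:
\begin{enumerate}
\item[(a)] replace Assumption \ref{a:pos} by $0<\Pr(Z=1\mid C)<1$ for binary $Z$;
\item[(b)] replace the cone in Assumption \ref{a:tail} by a neighborhood of zero;
\item[(c)] for a fixed $k\geq1$, replace the independence in Assumption \ref{a:error} by the conditions that $\varepsilon$ has mean zero, is independent of $(Z,Y)$ given $C$, and has $E(\varepsilon^j\mid C)$ constant for $j=1,\ldots,k$.
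\end{enumerate}
Then there are two laws that satisfy the resulting conditions, give the same distribution of $O$, and have different values of $\theta_Z$. In case (c), all variables can be taken to be bounded.
\end{theorem}

For $k=2$, the laws constructed for (c) satisfy the equations of all three measurement error models of \citet{mvc}, namely their Assumptions 1, 2 and 4. Those restrictions, even with positivity and bounded variables, do not allow the rank condition to be deleted.

\section{Discussion}
\label{sec:disc}

We have shown that, under classical measurement error, the overlap condition already used in causal inference makes a tilted family of constructed IVs relevant for the exposure effect. This gives root-$n$ inference in linear, log-linear and logistic outcome models with no side information and no rank condition.

There are several limitations. Assumption \ref{a:pos} is a real restriction: it excludes, for example, a jointly normal and correlated exposure and confounder. Theorem \ref{thm:can} is pointwise, and Theorem \ref{thm:rate} shows that some laws in the model demand very large samples. We have not studied finite-sample performance or optimized the weight $\nu$, and we make no efficiency claim. Our models do not let $C_1$ modify the exposure effect on the link scale. Finally, a mediation analysis with an error-prone exposure also needs the coefficient of that exposure, which Theorem \ref{thm:id} does not always identify.

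\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{equation}{0}

\section{Proofs}
\label{sec:proofs}

We use the following \emph{boundary uniqueness} property, which follows from Schwarz reflection and the identity theorem. If a function is continuous on $\{\mathrm{Re}\,\zeta\geq0\}$, holomorphic on $\{\mathrm{Re}\,\zeta>0\}$, and zero on a nondegenerate segment of the imaginary axis, then it is identically zero.

For Theorems \ref{thm:id} and \ref{thm:can}, put
\[
X\equiv\Gamma_1C_1+\Gamma_2C_2,\qquad \tilde D\equiv(V^T,X^T)^T,\qquad w\equiv E(B\mid Z,C)>0 .
\]
Then $C_1^*=X+\varepsilon$. Since the two summands are independent, each inherits the second moments, or the exponential moments, assumed of $C_1^*$. The right side of \eqref{eq:model} equals $\theta_0+b^{*T}\tilde D$, where
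\[
\beta\equiv(\Gamma_1^T)^{-1}\theta_{C_1},\qquad b^*\equiv\{\theta_Z,\ (\theta_{C_2}-\Gamma_2^T\beta)^T,\ \beta^T\}^T .
\]
We split a vector $d\in\R^q$ as $(d_V,d_X)$, with $d_V=(d_Z,d_2)$. Positivity enters only through the following lemma.

\begin{lemma}
\label{lem:sets}
Suppose model \eqref{eq:model} and Assumption \ref{a:pos} hold, and $d_Z\neq0$. There are bounded Borel sets $R_0,R_1$ and constants $\eta>0$ and $\kappa<\infty$ such that $d_V^T(v_1-v_0)\geq\eta$ for all $v_0\in R_0$ and $v_1\in R_1$, and such that the functions
\[
N_j(s)\equiv E\{w\,1(V\in R_j)\,e^{s^TX}\}\in(0,\infty]
\]
satisfy $\kappa^{-1}N_0(s)\leq N_1(s)\leq\kappa N_0(s)$ for all $s\in\R^p$.
\end{lemma}

\begin{proof}
Label the intervals and choose $\eta>0$ so that $d_Z(z_1-z_0)\geq2\eta$ whenever $z_j\in I_j$. Choose a bounded $J\subset J_0$ with $\Pr(C_2\in J)>0$ and $|d_2|\,\mathrm{diam}(J)\leq\eta$. The sets $R_j\equiv I_j\times J$ have the first property.

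Write $w=w(Z,C)$. Either $w\equiv1$ or, under the logit link, $\log w(z,C)$ is $|\theta_Z|$-Lipschitz in $z$. Put $M\equiv\max_{z\in I_0\cup I_1}e^{|\theta_Zz|}$. On $\{C_2\in J\}$,
\[
\delta M^{-1}w(0,C)\leq E\{w\,1(Z\in I_j)\mid C\}\leq Mw(0,C),\qquad j=0,1 .
\]
Multiply by $1(C_2\in J)e^{s^TX}$, which is a function of $C$, and take expectations. This gives the second property with $\kappa=M^2/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
The moment conditions make $m$ smooth in $b$, so $\mathcal S$ is closed. Both $m(b)$ and $G(b)v$ are continuous in $(u,t)$. Each therefore has norm zero only if it vanishes everywhere.

By Assumption \ref{a:error},
\begin{equation}
\label{eq:factor}
E\{A(b^*)\mid Z,C,\varepsilon\}=f(\varepsilon)\,w,\qquad E(B\mid Z,C,\varepsilon)=w,
\end{equation}
where $f(\varepsilon)=\theta_0-\beta^T\varepsilon$ for the identity link and $f(\varepsilon)=\exp(\theta_0-\beta^T\varepsilon)$ for the other two. By independence, $a_{u,t}(b^*)$ and $c_{u,t}$ are each a function of $t$ alone times $E(we^{iu^TV+it^TX})$. Hence $m(b^*)=0$.

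\medskip\noindent\emph{Identity link.} Here $m$ is affine, so $b+\ker G(b)\subset\mathcal S$ for every $b\in\mathcal S$. It remains to show that $m(b^*-d)=0$ implies $d_Z=0$.

Put $L\equiv d^T\tilde D$, so that $A(b^*-d)=A(b^*)+L+d_X^T\varepsilon$. The first and last terms contribute zero to \eqref{eq:m}, by the factorization just used. For $t$ near zero, the characteristic functions of $\varepsilon$ and $X$ are nonzero. For such $t$, the equation $m(b^*-d)=0$ therefore gives
\[
E(Le^{iu^TV+it^TX})=\rho(t)\,E(e^{iu^TV+it^TX})\quad\text{for all }u,
\qquad \rho(t)\equiv\frac{E(Le^{it^TX})}{E(e^{it^TX})}.
\]
A finite complex measure is determined by its Fourier transform. We may thus replace $e^{iu^TV}$ in this identity by $1(V\in R)$, for any Borel set $R$.

Suppose $d_Z\neq0$. Take $R_j$ and $N_j$ from Lemma \ref{lem:sets}, and put $H_j(s)\equiv E\{L\,1(V\in R_j)e^{s^TX}\}$. We have shown that $H_1N_0-H_0N_1$ vanishes at $it$ for all small real vectors $t$.

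Let $\mathcal K'\equiv\{s:\Gamma_1^Ts\in\mathcal K\}$, which is a nonempty open cone. Since $C_2$ is bounded on $\{V\in R_j\}$, Assumption \ref{a:tail} makes $N_j$ finite, and hence smooth, on $\mathcal K'$. Fix $s\in\mathcal K'$. For $0\leq\mathrm{Re}\,\zeta\leq r$, the integrands of $N_j(\zeta s)$ and $H_j(\zeta s)$ are dominated by
\[
(1+|L|)\,1(V\in R_j)\,(1+e^{rs^TX}).
\]
This is integrable by the Cauchy--Schwarz inequality, because $2rs\in\mathcal K'$. Boundary uniqueness therefore applies to $\zeta\mapsto(H_1N_0-H_0N_1)(\zeta s)$. Taking $\zeta=1$ yields $H_1/N_1=H_0/N_0$ on $\mathcal K'$.

Now
\[
\frac{H_j(s)}{N_j(s)}=d_X^T\nabla\log N_j(s)+\frac{E\{d_V^TV\,1(V\in R_j)e^{s^TX}\}}{N_j(s)},
\]
and the last term is a weighted average of $d_V^Tv$ over $v\in R_j$. Consequently
\[
d_X^T\nabla\log(N_1/N_0)\leq-\eta\quad\text{on }\mathcal K'.
\]
An open cone contains arbitrarily large balls. For every $r>0$, it thus contains a segment from some $s$ to $s+rd_X$. Integrating along this segment and applying Lemma \ref{lem:sets} gives $r\eta\leq2\log\kappa$. This is false for large $r$, so $d_Z=0$.

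\medskip\noindent\emph{Log and logit links.} The function $\Phi(\xi)\equiv E\{w\exp(\xi^T\tilde D)\}$ is entire on $\mathbb C^q$ and positive on $\R^q$. For $\xi=(\xi_V,\xi_X)$, write $\xi^0\equiv(0,\xi_X)$ and
\[
\Psi_d(\xi)\equiv\Phi(\xi^0)\Phi(d+\xi)-\Phi(\xi)\Phi(d+\xi^0).
\]
Since $A(b^*-d)=A(b^*)\exp(d^T\tilde D+d_X^T\varepsilon)$, equation \eqref{eq:factor} gives
\begin{equation}
\label{eq:psi}
m(b^*-d)(u,t)=E(e^{it^T\varepsilon})\,E\{f(\varepsilon)e^{(d_X+it)^T\varepsilon}\}\,\Psi_d(iu,it).
\end{equation}
The first two factors are nonzero for $t$ near zero. An entire function that vanishes on an open subset of $i\R^q$ is zero. Thus $b^*-d\in\mathcal S$ if and only if $\Psi_d\equiv0$.

Let $K\equiv\log\Phi$ on $\R^q$. The identity $\Psi_d\equiv0$ says that $K(d+\xi)-K(\xi)$ does not depend on $\xi_V$. Equivalently, $d$ is a period of the partial gradient $\nabla_VK$. In particular, the set of such $d$ is a group.

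Let $d$ be a period with $d_Z\neq0$, and let $k$ be a positive integer. Then $\Psi_{kd}(iu,0)=0$ for all $u$. By Fourier uniqueness, the measures
\[
R\mapsto E\{w\,1(V\in R)e^{kd^T\tilde D}\}\qquad\text{and}\qquad R\mapsto E\{w\,1(V\in R)\}
\]
are proportional. Lemma \ref{lem:sets} now gives
\[
\kappa\geq\frac{N_1(0)}{N_0(0)}
=\frac{E\{w\,1(V\in R_1)e^{kd^T\tilde D}\}}{E\{w\,1(V\in R_0)e^{kd^T\tilde D}\}}
\geq e^{k\eta}\,\frac{N_1(kd_X)}{N_0(kd_X)}\geq\frac{e^{k\eta}}{\kappa}.
\]
This is false for large $k$. Hence every point of $\mathcal S$ has first coordinate $\theta_Z$.

Finally, let $b=b^*-d\in\mathcal S$ and $G(b)v=0$. Differentiate \eqref{eq:psi} with respect to $d$ in the direction $v$. Because $\Psi_d\equiv0$, only the derivative of the last factor contributes. The entire function $\partial_r\Psi_{d+rv}|_{r=0}$ therefore vanishes identically. For real $\xi$, divide it by $\Phi(\xi^0)\Phi(d+\xi)=\Phi(\xi)\Phi(d+\xi^0)>0$ to obtain
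\[
v^T\nabla K(d+\xi)=v^T\nabla K(d+\xi^0).
\]
So $v^T\nabla K$ does not depend on its $V$-argument, which means that $\nabla_VK$ has zero derivative in the direction $v$. Every multiple of $v$ is then a period, and $b+v\in\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:can}]
Under the identity link $\mathcal S$ is affine, so $b^\circ$ is unique. In general, the squared distance to the closed set $\mathcal S$ is locally Lipschitz, and hence differentiable almost everywhere. At a point $b_0$ of differentiability, its gradient equals $2(b_0-b^\circ)$ for any nearest point $b^\circ$. The nearest point is then unique. Fix such a $b_0$, and let $\Pn$ denote the sample mean.

\medskip\noindent\emph{Step 1: uniform bounds.} For square-integrable $f(O)$, Fubini's theorem gives
\begin{equation}
\label{eq:var}
E\|(\Pn-E)(f\psi_{u,t})\|^2\leq E(f^2)/n,
\end{equation}
and the same holds with $\psi_{0,t}$. Expand $A(b)=\sum_\alpha b^\alpha f_\alpha$ over multi-indices $\alpha$. The sum is finite for the identity link. For the other links $f_\alpha=Y(-D)^\alpha/\alpha!$, so $|f_\alpha|\leq r^{-|\alpha|}|Y|\exp(r\sum_j|D_j|)$ for every $r>0$. In all cases,
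\[
\sum_\alpha r^{|\alpha|}\{E(f_\alpha^2)\}^{1/2}<\infty\quad\text{for every }r>0 .
\]
Apply \eqref{eq:var} term by term. On bounded sets of $b$, the function $\hat a(b)-a(b)$ and its first derivatives are uniformly $O_p(n^{-1/2})$ in norm. On such sets, $a_{u,t}(b)$ and its derivatives of each order are bounded uniformly in $(u,t)$. Also $|\hat c_{u,t}|\leq1$, and $\hat c-c$ obeys \eqref{eq:var}. Thus $G(\cdot)$ is locally Lipschitz and, for every $r$,
\begin{equation}
\label{eq:unif}
\sup_{|b|\leq r}\bigl\{\|\hat m(b)-m(b)\|+\|\nabla\hat m(b)-G(b)\|\bigr\}=O_p(n^{-1/2}).
\end{equation}

\noindent\emph{Step 2: consistency.} Comparing \eqref{eq:crit} at $\hat b$ and at $b^\circ$ gives
\[
\|\hat m(\hat b)\|^2+\lambda_n|\hat b-b_0|^2\leq O_p(n^{-1})+\lambda_n|b^\circ-b_0|^2 .
\]
Since $n\lambda_n\to\infty$, we have $|\hat b-b_0|\leq|b^\circ-b_0|+o_p(1)$. Since $\lambda_n\to0$, equation \eqref{eq:unif} then gives $\|m(\hat b)\|=o_p(1)$. Compactness and the uniqueness of $b^\circ$ imply that $\hat b\to b^\circ$ in probability.

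\medskip\noindent\emph{Step 3: expansion.} Let $\mathcal L\equiv\ker G$. Write $\hat b=\tilde b+\Delta$, with $\tilde b\in b^\circ+\mathcal L$ and $\Delta\in\mathcal L^\perp$. By Theorem \ref{thm:id}, $m(\tilde b)=0$ and $e_1^T\tilde b=\theta_Z$. Expanding $m$ around $\tilde b$ gives $m(\hat b)=G\Delta+o_p(|\Delta|)$. By \eqref{eq:unif} and Step 2, $(\hat m-m)(\hat b)=\hat m(b^\circ)+o_p(n^{-1/2})$. Hence
\[
\hat m(\hat b)=\hat m(b^\circ)+G\Delta+o_p(n^{-1/2}+|\Delta|).
\]
The first-order condition for \eqref{eq:crit} is $\hat G^T\hat m(\hat b)=-\lambda_n(\hat b-b_0)=o_p(n^{-1/2})$. As $\hat G\to G$ in probability,
\[
G^TG\Delta=-G^T\hat m(b^\circ)+o_p(n^{-1/2}+|\Delta|).
\]
The matrix $G^TG$ is invertible on $\mathcal L^\perp$, so $\Delta=O_p(n^{-1/2})$. Put $v\equiv(G^TG)^+e_1$, so that $h=Gv$. Theorem \ref{thm:id} gives $e_1\in\mathcal L^\perp$, and thus $G^TGv=e_1$. Multiplying the last display by $v^T$ yields
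\[
\hat\theta_Z-\theta_Z=e_1^T\Delta=-\langle h,\hat m(b^\circ)\rangle+o_p(n^{-1/2}).
\]

Evaluate $a$ and $\hat a$ at $b^\circ$. Because $m(b^\circ)=0$,
\[
\hat m(b^\circ)=\Pn U+(\hat c_{0,t}-c_{0,t})(\hat a_{u,t}-a_{u,t})-(\hat c_{u,t}-c_{u,t})(\hat a_{0,t}-a_{0,t}).
\]
The two products have $L^1(\nu)$ norm $O_p(n^{-1})$, by \eqref{eq:var} and the Cauchy--Schwarz inequality. The function $h$ is bounded, so their inner products with $h$ are $O_p(n^{-1})$. Also $E(U)=2m(b^\circ)=0$, and $\|U\|$ is at most a constant times $1+|A(b^\circ)|$. This proves the expansion, and the central limit theorem gives the limit law.

\medskip\noindent\emph{Step 4: variance estimation.} Put $\tilde G\equiv G(\tilde b)$. It annihilates $\mathcal L$, because $m$ vanishes on $b^\circ+\mathcal L$. It converges in probability to $G$, so with probability tending to one its kernel is exactly $\mathcal L$. On that event, $\tilde v\equiv(\tilde G^T\tilde G)^+e_1$ solves $\tilde G^T\tilde G\tilde v=e_1$. Moreover $\tilde v\to v$ in probability.

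By \eqref{eq:unif} and $\Delta=O_p(n^{-1/2})$, we have $\hat G-\tilde G=O_p(n^{-1/2})$. Therefore
\[
e_1=(\hat G^T\hat G+\lambda_nI)\tilde v+O_p(n^{-1/2}).
\]
The operator $\hat G(\hat G^T\hat G+\lambda_nI)^{-1}$ has norm at most $\sup_{x\geq0}x/(x^2+\lambda_n)=\lambda_n^{-1/2}/2$. Applying it to both sides gives $\hat h=\hat G\tilde v+O_p(n^{-1/8})$, which tends to $h$ in probability.

Let $M(O)\equiv1+\sup_{|b-b^\circ|\leq1}\{|A(b)|+|\nabla A(b)|\}$, which is square integrable. Steps 1 and 2 give $\|\hat U(O)-U(O)\|\leq o_p(1)M(O)$, where the $o_p(1)$ factor does not depend on the argument $O$. Hence $\Pn(\langle\hat h,\hat U\rangle-\langle h,U\rangle)^2=o_p(1)$. The law of large numbers now gives $\hat\sigma^2\to\sigma^2$ in probability.

\medskip\noindent\emph{Step 5: nondegeneracy.} Put $Q(D)\equiv\langle h,\,c_{0,t}\psi_{u,t}-c_{u,t}\psi_{0,t}\rangle$. Then $\langle h,U\rangle=A(b^\circ)Q(D)-B\,Q'(D)$ for some function $Q'$, and
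\[
E\{Q(D)\,\partial A(b^\circ)/\partial b_1\}=\langle h,Ge_1\rangle=1 .
\]
So $Q(D)\neq0$ with positive probability. Under the identity or log link, $\langle h,U\rangle$ is affine in $Y$ given $D$, with nonzero slope wherever $Q(D)\neq0$. Thus $\mathrm{Var}(Y\mid D)>0$ implies $\sigma^2>0$. Under the logit link, the display reads $E\{ZA(b^\circ)Q(D)\}=-1$. So $A(b^\circ)Q(D)\neq0$ with positive probability. On that event $B=0$ and $\langle h,U\rangle\neq0$, so again $\sigma^2>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:union}]
The sample version of $G_1$ differs from $G_1$ by $O_p(n^{-1/2})$. If $G_1$ is nonsingular, the estimator of \citet{mvc} is selected with probability tending to one. Their theorem applies in both cases (i) and (ii), since Assumption \ref{a:error} implies \eqref{eq:mvc} with $\gamma_0=E(\varepsilon)$. If $G_1$ is singular, we are in case (ii). Then $\hat\theta_Z$ is selected with probability tending to one, and Theorem \ref{thm:can} applies.
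\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
We work conditionally on $C_2=c_2$, for $c_2$ outside a null set, and suppress $c_2$. Let $F_z$ be the law of $C_1$ given $Z=z$. Let $\mu_z(x)\equiv\ell^{-1}\{g(x)+\tau z\}$, which is continuous and $F_z$-integrable. By (d), $F_0$ and $F_1$ have the same closed support $\mathcal X$. For $s\in(0,\infty)^p$ and $\mathrm{Re}\,\zeta\geq0$, put
\[
N_z(\zeta)\equiv\int e^{-\zeta s^Tx}\,dF_z(x),\qquad H_z(\zeta)\equiv\int\mu_z(x)e^{-\zeta s^Tx}\,dF_z(x).
\]
By (c), these functions are continuous on the closed half-plane and holomorphic inside it. For small imaginary $\zeta$, Assumption \ref{a:np} gives
\[
\frac{H_z(\zeta)}{N_z(\zeta)}=\frac{E(Ye^{-\zeta s^TC_1^*}\mid Z=z)}{E(e^{-\zeta s^TC_1^*}\mid Z=z)}.
\]
Mark a second law with the same distribution of $O$ by tildes. Boundary uniqueness, applied to $H_z\tilde N_z-\tilde H_zN_z$, shows that $H_z/N_z=\tilde H_z/\tilde N_z$ at every real $\zeta>0$.

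The sublevel sets of $x\mapsto s^Tx$ in $\mathcal X$ are compact. The function $s\mapsto\min_{x\in\mathcal X}s^Tx$ is therefore finite and concave on $(0,\infty)^p$, and every minimizer is a supergradient. A concave function is differentiable almost everywhere, so the minimizer $x_s$ is unique for almost every $s$. Fix an $s$ for which it is unique under both laws.

Let $\mathcal U$ be an open neighborhood of $x_s$. By compactness, there is $\eta>0$ with $s^T(x-x_s)\geq2\eta$ on $\mathcal X\setminus\mathcal U$. Since $x_s$ lies in the support, $F_z\{x:s^T(x-x_s)<\eta\}>0$. Hence, as $\zeta\to\infty$,
\[
\frac1{N_z(\zeta)}\int_{\mathcal X\setminus\mathcal U}\{1+|\mu_z(x)|\}e^{-\zeta s^Tx}\,dF_z(x)=O(e^{-\zeta\eta}).
\]
Continuity of $\mu_z$ now gives $H_z(\zeta)/N_z(\zeta)\to\mu_z(x_s)$. The same argument applies to the second law, so $\mu_z(x_s)=\tilde\mu_z(\tilde x_s)$ for $z=0,1$. Therefore $\tau=\ell\{\mu_1(x_s)\}-\ell\{\mu_0(x_s)\}=\tilde\tau$.
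\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bound.} Fix $z$ and $s\in[0,T]$. Write $r_z(s)=H/N$, where $N\equiv E\{1(Z=z)e^{sC_1^*}\}\geq e^{-2s}/5$ and $H\equiv E\{Y1(Z=z)e^{sC_1^*}\}$. We have $|\hat r_z|\leq1$ and
\[
(\hat r_z-r_z)N=\hat r_z(N-\hat N)+(\hat H-H),
\]
even when group $z$ is empty. Each of $E|\hat N-N|$ and $E|\hat H-H|$ is at most $e^{2s}n^{-1/2}$. Thus $E|\hat r_z(s)-r_z(s)|\leq10e^{4T}n^{-1/2}=10n^{-1/4}$.

For the bias, let $K_z(s)\equiv\log E(e^{sC_1}\mid Z=z)$. Then $r_z(s)-\tau z$ is the mean of $g(C_1)$ under a tilted law of $C_1$, which has mean $K_z'(s)\in[-1,1]$ and variance $K_z''(s)$. Taylor's theorem gives
\[
|r_z-\tau z-g(K_z')|\leq K_z''/2,\qquad\text{and also}\qquad\int_0^TK_z''\,ds\leq2 .
\]
The function $\Lambda=K_1-K_0$ satisfies $\Lambda(0)=0$, and the bounds on the propensity score give $|\Lambda|\leq\log16$. Moreover $g(K_1')-g(K_0')=\Lambda'\gamma$, where
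\[
\gamma(s)\equiv\int_0^1g'\{(1-x)K_0'(s)+xK_1'(s)\}\,dx .
\]
Here $|\gamma|\leq1$ and $|\gamma'|\leq(K_0''+K_1'')/2$, so $\int_0^T|\gamma'|\,ds\leq2$. Integration by parts gives $|\int_0^T\Lambda'\gamma\,ds|\leq3\log16$. Altogether,
\[
E|\hat\tau-\tau|\leq\frac{2+3\log16}{T}+20n^{-1/4}.
\]

\noindent\emph{Lower bound.} Let $Z$ be Bernoulli$(1/2)$, and let $\xi,\xi'$ be standard Laplace variables, all independent. Put $a\equiv1/(4\log n)$, and let $[x]$ be the point of $[-1,1]$ nearest to $x$. Define two laws in which $Y\in\{-1,1\}$ has conditional mean $\mu$ given $(Z,\xi,\xi')$:
\[
\begin{array}{lllll}
P_1:&C_1=[a(Z+\xi)],&\varepsilon=[a\xi'],&\mu=C_1,&\tau=0;\\[2pt]
P_2:&C_1=[a(Z+\xi+\xi')],&\varepsilon=0,&\mu=(C_1+aZ)/2,&\tau=a/2.
\end{array}
\]
The density ratio between $1+\xi$ and $\xi$ lies in $[e^{-1},e]$. Adding independent noise and applying a fixed map both preserve this bound. Hence both laws belong to $\mathcal M$, and both have linear $g$.

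For a Borel set $R$ and $y=\pm1$,
\[
\Pr\{Y=y,\ (Z,C_1^*)\in R\}=\tfrac12E\bigl((1+y\mu)\,1\{(Z,C_1^*)\in R\}\bigr).
\]
If the truncation is removed from the right side, it takes the same value for the two laws. Indeed, with $W\equiv a(Z+\xi+\xi')$, symmetry gives $E\{a(Z+\xi)\mid Z,W\}=(W+aZ)/2$.

Put $M\equiv1+|\xi|+|\xi'|$. Truncation acts only when $aM>1$, and $|\mu|\leq M$ with or without it. Since $E(Me^{M/2})<\infty$, the total variation distance between the two laws of $O$ is at most a constant times
\[
E\{M\,1(aM>1)\}=O(e^{-1/(2a)})=O(n^{-2}).
\]
The distance between the $n$-fold products is therefore $O(n^{-1})$. Integrate the inequality $|\tilde\tau|+|\tilde\tau-a/2|\geq a/2$ against the minimum of the two product measures. This shows that the two risks sum to at least $\{1-O(n^{-1})\}a/2$, which proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
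In each case we construct a law with $\theta_Z=0$ under which $E(Y\mid Z,C_1^*)$ is linear, with a nonzero coefficient on $Z$. The second law keeps the same $O$, takes $C_1^*$ to be the true confounder, and has no measurement error.

\medskip\noindent\emph{Cases (a) and (b).} Let $Z$ be Bernoulli$(1/2)$. Let $\xi$ and $\xi'$ be independent of each other and of $Z$, standard normal in case (a) and standard Laplace in case (b). Put $C_1=Z+\xi$ and $\varepsilon=\xi'$. Let $Y$ be $C_1$ plus independent standard normal noise. By symmetry, $E(Y\mid Z,C_1^*)=(Z+C_1^*)/2$, so the two values of $\theta_Z$ are $0$ and $1/2$.

In case (a), both laws have all exponential moments and a propensity score in $(0,1)$. In case (b), both have exponential moments near zero. Both also satisfy Assumption \ref{a:pos}, by the density ratio bound in the preceding proof.

\medskip\noindent\emph{Case (c).} Let $p_0,p_1,\ldots$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Let $\omega$ be the Gauss--Hermite probability measure on the $k+1$ zeros of $p_{k+1}$. It shares its first $2k+1$ moments with $\mathcal N(0,1)$, so $p_0,\ldots,p_k$ form an orthonormal basis of $L^2(\omega)$. For $x$ and $y$ among these zeros, define
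\[
\pi(y\mid x)\equiv\omega(y)\sum_{j=0}^kr^jp_j(x)p_j(y).
\]
This sums to one over $y$. Fix $r\in(0,1)$ so small that $\pi(y\mid x)\geq\omega(y)/2$ for all such $x$ and $y$.

Draw $X$ from $\omega$. Given $X$, draw $Z$ and $C_1^*$ independently from $\pi(\cdot\mid X)$. Put $C_1=rX$, and let $Y$ be $X$ plus bounded independent noise with mean zero. All variables are bounded. Both $\Pr(Z=z\mid C_1)$ and $\Pr(Z=z\mid C_1^*)$ are at least $\omega(z)/2$, so Assumptions \ref{a:pos} and \ref{a:tail} hold under both laws.

For $j\leq k$, we have $E\{p_j(C_1^*)\mid X\}=r^jp_j(X)$. By Mehler's formula, the law $\mathcal N(rX,1-r^2)$ satisfies the same identities. Hence $\varepsilon=C_1^*-rX$ has, given $X$, the first $k$ moments of $\mathcal N(0,1-r^2)$. It is also independent of $(Z,Y)$ given $X$.

For $j,l\leq k$, let $J_{jl}\equiv E\{Xp_j(X)p_l(X)\}$. This equals its value under $\mathcal N(0,1)$, so it vanishes unless $|j-l|=1$. On the support of $\omega$ we have $yp_j(y)=\sum_{l\leq k}J_{jl}p_l(y)$. Also $E\{p_j(C_1^*)p_l(Z)\}=r^{2l}1(j=l)$. Writing $P_{jl}\equiv p_j(C_1^*)p_l(Z)$, we obtain
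\[
E(XP_{jl})=r^{j+l}J_{jl},\qquad E(C_1^*P_{jl})=r^{2l}J_{jl},\qquad E(ZP_{jl})=r^{2j}J_{jl}.
\]
When $|j-l|=1$, we have $r^{2j}+r^{2l}=r^{j+l}(1+r^2)/r$. So $X-r(Z+C_1^*)/(1+r^2)$ is orthogonal to every $P_{jl}$. These products span all functions of $(C_1^*,Z)$, and therefore
\[
E(Y\mid Z,C_1^*)=\frac r{1+r^2}\,(Z+C_1^*).
\]
The two values of $\theta_Z$ are $0$ and $r/(1+r^2)$.
\end{proof}

\end{document}
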